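# Learning Lower Linear Envelopes with Free Break-points: A Sharp Threshold for the Max-margin Training Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gould learns weighted lower linear envelope potentials in binary Markov random fields on a grid of equally spaced break-points, because freeing the break-points makes the learning problem non-convex. We determine how much freeing them can improve the max-margin training loss. Suppose that the unary and submodular pairwise terms are given and that an example has $m$ cliques on average. Compare against the best concave potential whose slope drops by at most $L$. A grid of $K$ pieces has worst-case excess loss $Lm/(4K)$, which is asymptotically optimal among all linear parameterizations of the same dimension fixed in advance. With $K\ge2$ free pieces we achieve excess loss at most $\frac{2}{27}Lm/(K-1)^2$ in polynomial time. The constant $\frac2{27}$ is sharp. When $K$ is part of the input, achieving any smaller constant is NP-hard, even if an envelope with an arbitrarily small constant fraction of the $K$ pieces is promised to have zero loss.

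**Index Terms**—higher-order MRFs, lower linear envelope potentials, max-margin learning, hardness of approximation

## 1 Introduction

A lower linear envelope potential is a concave piecewise linear function of the weighted fraction of a clique that takes label one. Gould [1], [2] showed that binary Markov random fields (MRFs) with these potentials admit exact inference by graph-cuts, and used this to learn them by the max-margin method. Every additional linear piece costs one node per clique and one edge per clique member. The number of pieces $K$ is therefore a resource to be spent carefully.

Max-margin learning asks for an energy that is linear in its parameters. All three formulations in [1] obtain one by placing the break-points at multiples of $1/K$. Section 4.3 of that paper observes that movable break-points lead to a non-convex latent-variable SVM, and its Section 6 proposes this connection for further study. This leaves open what the grid costs and how much of that cost an efficient algorithm can recover.

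In this paper we answer both questions for the training loss, with asymptotically sharp constants. Let $m$ be the average number of cliques per example, and let $L$ bound the total drop in slope of the potentials that we compete with. The grid loses $Lm/(4K)$ in the worst case, and no other fixed linear parameterization of the same dimension does asymptotically better. Free break-points reduce the loss to $\frac2{27}Lm/(K-1)^2$, in polynomial time. At $K=10$, the value used for the image experiments in [1], this guarantee is 27 times smaller. A grid needs 274 pieces to match it.

The algorithm rests on an asymmetry in the loss: raising the potential is harmful only at the clique weights of the ground-truth labelings. One line per such weight therefore suffices, and with that many lines the latent variables are known in advance. This lets us find the global optimum by linear programming and then reduce it to $K$ lines.

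Our main result shows that this two-stage method has the best possible constant. For every $\epsilon>0$, with $K$ part of the input, it is NP-hard to tell whether $\epsilon K$ pieces can achieve zero loss or every $K$-piece envelope has loss at least $(1-\epsilon)\frac2{27}Lm/K^2$. Thus, unless P = NP, knowing that a much simpler perfect envelope exists does not help an efficient learner to improve the constant.

## 2 Related Work

Lower linear envelope potentials are due to Kohli and Kumar [3]. The closest work to ours is Gould's [1], [2], which applies the structural SVM [4] on a fixed grid. Li et al. [5] learn weighted envelopes with the latent structural SVM of Yu and Joachims [6], a local method. The convex subproblem in Section 4.1, obtained by fixing the latent variables of the ground truth, is the standard one from [6]. What we add are choices of these variables that give global guarantees. Fix et al. [7] learn arbitrary submodular clique functions by convex optimization, using $2^{|c|}$ parameters for a clique $c$.

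Describing a concave function by one supporting line per observation is an old idea, found in Afriat's work on revealed preference [8]. The order $K^{-2}$ for approximating a given concave function is also classical (see Rote [9]). Veldt et al. [10] approximate given potentials by few pieces in order to accelerate inference. Our constant concerns a different quantity, the mean error at an arbitrary set of data points. The limits of linear spaces in shape-preserving approximation were studied by Konovalov and Leviatan [11], and Theorem 5.3 is a result of that kind for the max-margin loss.

Sparse solutions of linear systems are known to be hard to approximate [12], and recent work studies the hardness of deciding how far from flat a vector in a subspace can be [13]. A sharp constant for our problem requires a reduction in which every approximate solution of a negative instance is almost exactly flat. We obtain one by combining parallel repetition [14], [15] with the argument of the leftover hash lemma [16].

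## 3 Envelopes and Their Training Loss

We first fix notation, and then record the guarantee for equally spaced break-points.

### 3.1 The Learning Problem

A training set has $T$ examples, with all data rational. Example $t$ has binary variables $\boldsymbol y$, a ground truth $\boldsymbol y_t$, a set of cliques $\mathcal C_t$, and a given base energy $E_t^0$ made of unary and submodular pairwise terms. The weight of clique $c$ is $W_c(\boldsymbol y)=\sum_i w_i^cy_i$, where $w_i^c\ge0$ and $\sum_iw_i^c=1$. All cliques share a concave potential $g:[0,1]\to\mathbb R$, so that

$$E_t(\boldsymbol y;g)=E_t^0(\boldsymbol y)+\sum_{c\in\mathcal C_t}g(W_c(\boldsymbol y)).$$

With $\Delta$ the normalized Hamming loss, the *slack* and the *training loss* are

$$\xi_t(g)=\max_{\boldsymbol y}\{\Delta(\boldsymbol y,\boldsymbol y_t)+E_t(\boldsymbol y_t;g)-E_t(\boldsymbol y;g)\},\qquad R(g)=\frac1T\sum_t\xi_t(g). \tag{1}$$

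Let $\mathcal C$ be the disjoint union of the $\mathcal C_t$, and put $M=|\mathcal C|$ and $m=M/T$. For $c\in\mathcal C_t$ we write $x_c=W_c(\boldsymbol y_t)$.

A *$K$-piece envelope* is a minimum of at most $K$ lines $\ell_k(x)=a_kx+b_k$. For such a potential, the maximization in (1) takes polynomial time [1, Theorem 3.8].

**Definition 3.1 (Drop).** The *drop* of a concave function is the supremum of the differences between the slopes of two of its chords. For $L>0$, let $\mathcal G_L$ be the set of concave functions on $[0,1]$ with drop at most $L$, and let $R_L^\star=\inf_{g\in\mathcal G_L}R(g)$.

For an envelope with sorted slopes and no redundant lines, the drop is $a_1-a_K$. We bound it in place of the quadratic regularizers of [1], whose meaning changes with the grid and the formulation.

A *supporting line* of $g\in\mathcal G_L$ is a line that lies above $g$, touches it, and has slope between the one-sided derivatives $g'(1)$ and $g'(0)$. There is one at every point of $[0,1]$. The following is immediate from (1).

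**Observation 3.2.** Adding a constant to $g$ does not change $R(g)$. If $f\ge g$ on $[0,1]$, then

$$R(f)\le R(g)+\frac1T\sum_{c\in\mathcal C}\big(f(x_c)-g(x_c)\big).$$

### 3.2 Equally Spaced Break-points

**Proposition 3.3.** For every $g\in\mathcal G_L$ there is an envelope $f\in\mathcal G_L$ with break-points at multiples of $1/K$ such that $R(f)\le R(g)+Lm/(4K)$.

*Proof:* Let $f$ interpolate $g$ on the grid. At a point that divides a cell into lengths $u$ and $1/K-u$, we have $0\le g-f\le LKu(1/K-u)\le L/(4K)$. Apply Observation 3.2 to $f+L/(4K)$. □

## 4 Learning with Free Break-points

We now solve the learning problem with no limit on the number of pieces, and then show how to meet a limit.

### 4.1 Assigning Cliques to Lines

For an assignment $\kappa:\mathcal C\to\{1,\dots,K\}$, define $\mathrm{LP}(\kappa)$ in the unknowns $(a_k,b_k)_{k\le K}$ and $(\xi_t)_{t\le T}$. It minimizes $\frac1T\sum_t\xi_t$ subject to $a_k-a_{k'}\le L$ for all $k,k'$, and

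$$\xi_t\ge\Delta(\boldsymbol y,\boldsymbol y_t)+E_t^0(\boldsymbol y_t)-E_t^0(\boldsymbol y)+\sum_{c\in\mathcal C_t}\big(\ell_{\kappa(c)}(x_c)-\ell_{k_c}(W_c(\boldsymbol y))\big) \tag{2}$$

for all $t$, all $\boldsymbol y$, and all choices of indices $k_c$.

**Lemma 4.1.** $\mathrm{LP}(\kappa)$ can be solved in time polynomial in the input size and $K$. The envelope $f=\min_k\ell_k$ of an optimal solution lies in $\mathcal G_L$. For any $g\in\mathcal G_L$ and any supporting lines $\tilde\ell_1,\dots,\tilde\ell_K$ of $g$,

$$R(f)\le R(g)+\frac1T\sum_{c\in\mathcal C}\big(\tilde\ell_{\kappa(c)}(x_c)-g(x_c)\big). \tag{3}$$

*Proof:* Fix lines whose slopes differ by at most $L$. Their minimum $f$ lies in $\mathcal G_L$, and the least feasible objective value for these lines is

$$R(f)+\frac1T\sum_c\big(\ell_{\kappa(c)}(x_c)-f(x_c)\big)\ \ge\ R(f)\ \ge\ 0.$$

For the lines $\tilde\ell_k$, Observation 3.2 bounds this value by the right side of (3). This proves (3).

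The most violated constraint (2) for each example is found by solving (1) for the current envelope. A linear program whose constraints have polynomial encoding length and can be separated in polynomial time is solvable exactly in polynomial time [17, Theorem 6.4.9]. □

**Theorem 4.2.** The value $R^\star_L$ is attained by an envelope with at most one piece per distinct value of $x_c$. Such an envelope can be found in polynomial time.

*Proof:* Let $\kappa$ give each distinct value its own line. For any $g\in\mathcal G_L$, take supporting lines at these values. The sum in (3) vanishes. □

A single program with only $K$ lines already improves on the rate of the grid.

**Proposition 4.3.** Number the cliques so that $x_1\le\dots\le x_M$, and let $\kappa(i)=1+\lfloor\frac K2(x_i+\frac{i-1}M)\rfloor$. Then $\mathrm{LP}(\kappa)$ returns a $K$-piece envelope with loss at most $R_L^\star+Lm/K^2$.

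*Proof:* Let $g$ attain $R^\star_L$, and let $i,\dots,j$ be the cliques assigned to line $k$. Then $(x_j-x_i)+(j-i)/M<2/K$, so $(j-i)(x_j-x_i)\le M/K^2$.

Let $L_k$ be the drop of $g$ on $[x_i,x_j]$, taken to be zero if $x_i=x_j$. The supporting line of least slope at $x_i$ exceeds $g$ by at most $L_k(x_j-x_i)$ at each of the other $j-i$ points. These cliques therefore contribute at most $L_kM/K^2$ to the sum in (3). Finally, $\sum_kL_k\le L$. □

### 4.2 Reducing the Number of Pieces

To obtain the best constant we start from the envelope of Theorem 4.2 and sample its supporting lines. The constant comes from the following inequality.

**Lemma 4.4.** Let $\varphi$ be continuous, piecewise linear and non-decreasing on $[0,h]$, with $0\le\varphi(v)\le v$. Then

$$\int_0^h(h-v)\,\varphi(v)\,(1-\varphi'(v))\,dv\le\frac{2h^3}{27}.$$

*Proof:* Integration by parts turns the left side into $J(\varphi)=\int_0^h\big((h-v)\varphi-\frac12\varphi^2\big)dv$. Let $\varphi_0(v)=\min\{v,h/3\}$. The integrand is concave in $\varphi$, so

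$$J(\varphi)-J(\varphi_0)\le\int_0^h(h-v-\varphi_0)(\varphi-\varphi_0)\,dv .$$

On $[0,h/3]$ the first factor is positive and the second is non-positive. On $[h/3,h]$ the first factor is $2h/3-v$, which integrates to zero. There we may replace the constant $\varphi_0$ in the second factor by $\varphi(2h/3)$, and the product becomes non-positive by monotonicity. Hence $J(\varphi)\le J(\varphi_0)=h^3/27+h^3/27$. □

Let $g\in\mathcal G_L$ be an envelope. Keep only the lines that are active on a subinterval of $[0,1]$ of positive length, and use them to extend $g$ to $\mathbb R$.

We traverse $g$ by a continuous path $(X(\sigma),A(\sigma))$, $\sigma\in\mathbb R$, with $X(0)=0$. Along a piece, $X$ increases at unit speed and $A$ is the slope of the piece. At a break-point, $X$ rests while $A$ decreases at speed $L$ to the next slope. Thus $A'=-L(1-X')$ away from the corners of the path. Each

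$$\ell_\sigma(x)=g(X(\sigma))+A(\sigma)\,(x-X(\sigma))$$

is a supporting line of $g$, and

$$\frac{d}{d\sigma}\ell_\sigma(x)=L\,(1-X'(\sigma))\,(X(\sigma)-x). \tag{4}$$

---

**Algorithm 1** Learning an envelope with $K\ge2$ free pieces.

1. Compute $g$ by Theorem 4.2. If it has at most $K$ pieces, return it.
2. Let $h=1/(K-1)$. For $\tau\in[-h,h]$, define $\sigma_k=\tau+2h(k-1)$ and $f_\tau=\min_{k=1,\dots,K}\ell_{\sigma_k}$.
3. Try $\tau=\pm h$ and every $\tau$ that puts some $\sigma_k$ at a corner of the path. Return the $f_\tau$ that minimizes $\sum_cf_\tau(x_c)$.

---

**Theorem 4.5.** For $K\ge2$, Algorithm 1 runs in polynomial time and returns a $K$-piece envelope $f\in\mathcal G_L$ with

$$R(f)\le R_L^\star+\frac{2}{27}\cdot\frac{Lm}{(K-1)^2}.$$

*Proof:* Draw $\tau$ uniformly from $[-h,h]$ and fix $x\in[0,1]$. The path rests for a total time of at most one, so $x=X(\bar\sigma)$ for some $\bar\sigma\in[0,2]$. Almost surely the point of $\tau+2h\mathbb Z$ nearest to $\bar\sigma$ is one of $\sigma_1,\dots,\sigma_K$. Its offset from $\bar\sigma$ is uniform on $[-h,h]$.

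For either sign, let $\varphi(v)=|X(\bar\sigma\pm v)-x|$. By (4) and Lemma 4.4,

$$\frac1h\int_0^h\big(\ell_{\bar\sigma\pm u}(x)-g(x)\big)du=\frac Lh\int_0^h(h-v)\varphi(1-\varphi')\,dv\le\frac{2Lh^2}{27}.$$

Hence the expectation of $\sum_c(f_\tau(x_c)-g(x_c))$ is at most $2LMh^2/27$.

Between consecutive values of $\tau$ tried in step 3, each $\ell_{\sigma_k}(x_c)$ is affine in $\tau$, so the sum is concave in $\tau$. Its minimum is therefore attained at one of the $O(M)$ values tried. Observation 3.2 completes the proof. □

## 5 Lower Bounds

We construct training sets showing that Proposition 3.3 and Theorem 4.5 are asymptotically sharp. In all of them the learner's output may have any drop.

Each base energy below has the form $E^0(\boldsymbol y)=\Delta(\boldsymbol y,\boldsymbol y^\star)+U(\boldsymbol y)$, where $\boldsymbol y^\star$ is the ground truth. Multiplying $U$ and the potential by the same positive constant multiplies both the slack and the drop by that constant. It is therefore enough to prove each bound for one value of $L$.

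### 5.1 Encoding Linear Inequalities

Take intervals $I_c=[x_c-\rho_c,x_c+\rho_c]\subseteq[0,1]$ with $\rho_c>0$, for $c=1,\dots,M$. Consider a system in unknowns $\boldsymbol s\in\mathbb R^M$ whose $i$-th row is either $\sum_cA_{ic}s_c\le\beta_i$ or $\sum_cA_{ic}s_c\ge\beta_i$. An equation counts as one row of each type.

Call the system *admissible* if all $A_{ic}\ge0$ and, for each $c$ and each of the two types, the $A_{ic}$ in rows of that type sum to at most $\rho_c$. Let $\mathrm{viol}(\boldsymbol s)$ be the sum of the amounts by which $\boldsymbol s$ violates the rows.

**Lemma 5.1.** From an admissible system we can construct, in polynomial time, one example with $M$ cliques and a unary base energy that has the following properties. Let $f$ be concave, and let $s_c$ be its right derivative at $x_c$.

(a) $\xi(f)\ge\mathrm{viol}(\boldsymbol s)$.

(b) If $f$ is 2-Lipschitz and affine on every $I_c$, then $\xi(f)=\mathrm{viol}(\boldsymbol s)$.

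*Proof:* Introduce a variable $y_i$ for each row, with ground truth one for a "$\le$" row and zero for a "$\ge$" row, and set $w_i^c=A_{ic}$. Add a variable $y_\top$ with ground truth one and a variable $y_\bot$ with ground truth zero. Choose their weights so that in clique $c$ the variables with ground truth one have total weight $x_c$, and the others have total weight $1-x_c$. Admissibility makes these weights non-negative.

Let $U(\boldsymbol y)=-\sum_i\beta_iy_i+2M(1-y_\top+y_\bot)$. The quantity maximized in (1) is then

$$F(\boldsymbol y)=\sum_i\beta_i(y_i-y_i^\star)-\sum_c\big(f(W_c(\boldsymbol y))-f(x_c)\big)-2M(1-y_\top+y_\bot). \tag{5}$$

When $y_\top=1$ and $y_\bot=0$, concavity gives

$$F(\boldsymbol y)\ge\sum_i\Big(\beta_i-\sum_cA_{ic}s_c\Big)(y_i-y_i^\star).$$

The maximum of the right side is $\mathrm{viol}(\boldsymbol s)$, which proves (a).

For these labelings $W_c(\boldsymbol y)\in I_c$, so under the hypotheses of (b) the inequality is an equality. Flipping $y_\top$ or $y_\bot$ costs $2M$ and changes the second sum in (5) by at most $2M$, so it cannot increase $F$. □

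Our first application shows where the constant $\frac2{27}$ is attained.

**Proposition 5.2.** For every even $K$ there is a training set with $R_L^\star=0$ on which every $K$-piece envelope has loss at least $\frac2{27}Lm/K^2$.

*Proof:* Let $L=1$, $T=1$ and $m=3K/2$. Divide $[0,1]$ into $m$ equal intervals $I_c$, and apply Lemma 5.1 to the equations $\frac1{2m}(s_c+c/m)=0$. The envelope with slope $-c/m$ on $I_c$ lies in $\mathcal G_1$ and has zero loss.

For a $K$-piece envelope, the sequence $(s_c)$ consists of at most $K$ runs of equal values. A run of length $n$ contributes at least $(n-1)/m$ to $\sum_c|s_c+c/m|$, by the triangle inequality at its two ends. The loss is thus at least $(m-K)/(2m^2)=\frac2{27}m/K^2$. □

### 5.2 Linear Parameterizations

A linear parameterization, fixed before the data are seen, confines the potential to a linear space $V$ of functions on $[0,1]$. The three formulations of [1] share one such space, of dimension $K+1$.

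**Theorem 5.3.** Let $\dim V\le d$, where $d\ge9$, and let $q=\lfloor\sqrt d\rfloor$. There is a training set with $m=1$ on which a two-piece envelope in $\mathcal G_L$ has zero loss, while every concave $f\in V$ has

$$R(f)\ge\frac{q-2}{q+1}\cdot\frac{L}{4(d+2)}=(1-o(1))\frac{L}{4d}.$$

*Proof:* Take $L=1$. Let $h=(1-2/q)/(d+2)$ and $p_j=1/q+jh$ for $0\le j\le d+2$. These points divide $[0,1]$ into $d+4$ intervals. Let $s_0(f),\dots,s_{d+3}(f)$ be the chord slopes of $f$ on them, from left to right. Define the linear functionals

$$Q_j=s_j-s_{j+1}\quad(1\le j\le d+1),\qquad\Gamma=s_0-s_{d+3}.$$

On concave functions, $Q_j\ge0$ and $\sum_jQ_j\le\Gamma$.

There is an index $j$ with $Q_j(f)\le\Gamma(f)/2$ for all concave $f\in V$. Otherwise, choose a counterexample $f_j$ for each $j$. The matrix $(Q_i(f_j))$ is then strictly diagonally dominant, hence non-singular, so $V$ contains $d+1$ independent functions. Fix such an index $j$ and let $g(x)=-|x-p_j|/2$.

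For distinct $x,x'\in[0,1]$, use the construction in the proof of Lemma 5.1 with one clique and one row variable. Give $y_\top$, the row variable and $y_\bot$ the weights $\min\{x,x'\}$, $|x-x'|$ and $1-\max\{x,x'\}$. Choose the type of the row so that the ground-truth clique weight is $x$. Choose $\beta$ so that flipping the row variable gives, in (5),

$$F=\big(g(x')-g(x)\big)-\big(f(x')-f(x)\big).$$

Call this example $(x,x')$. Its slack is at least $\max\{F,0\}$ for every $f$, and it is zero for $f=g$.

The slacks of $(p_{j-1},p_j)$ and $(p_{j+1},p_j)$ sum to at least $h(1-Q_j)$. Those of $(p_0,0)$ and $(p_{d+2},1)$ sum to at least $\max\{\Gamma-1,0\}/q$. Take $q$ copies of each of the first two examples and one copy of each of the last two. Since $q^2h\le1$, every concave $f\in V$ satisfies

$$(2q+2)R(f)\ge qh\Big(1-\frac\Gamma2\Big)+\frac{\max\{\Gamma-1,0\}}q\ge\frac{qh}2 .$$

Substituting for $h$ gives the claim. □

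For the grid itself, place the kink of $g$ at the middle of a cell, and take the two examples that lead from the ends of the cell to the kink. Every $f$ that is affine on the cell then has loss at least $L/(4K)$. So Proposition 3.3 is exact for every $K$.

### 5.3 Hardness of Improving the Constant

Proposition 5.2 compares $K$ pieces with a potential that uses more. It leaves open whether an efficient learner could come closer to the best *$K$-piece* envelope. To rule this out, we build instances that look like Proposition 5.2 unless a constraint satisfaction problem has a good solution.

We use the following consequence of the PCP theorem [14] and parallel repetition [15]. For every $\eta>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a list $\Phi$ of constraints, each consisting of two distinct variables and a non-empty set of allowed pairs in $\Sigma^2$. The task is to distinguish satisfiable lists from lists of *value* at most $\eta$, meaning that no assignment satisfies more than an $\eta$ fraction of the constraints.

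Introduce an unknown $\lambda_{e,\alpha}$ for each constraint $e$ and allowed pair $\alpha$, and an unknown $\mu_{v,\sigma}$ for each variable $v$ and letter $\sigma$. Collect them in $\boldsymbol z\in\mathbb R^D$ and require

$$\boldsymbol z\ge0,\qquad\sum_\alpha\lambda_{e,\alpha}=1,\qquad\sum_\sigma\mu_{v,\sigma}=1,\qquad\mu_{v,\sigma}+\sum_{\alpha:\,\alpha_v\ne\sigma}\lambda_{e,\alpha}\ge1\quad(v\in e). \tag{6}$$

Let $p$ be the number of rows in (6). All coefficients are zero or one, and a satisfying assignment gives a solution in $\{0,1\}^D$.

Let $r$ be a power of two. Identify $\Sigma^2$ with a subset of a finite field $\mathbb F$ of characteristic two and size at least $r$. Fix an $\mathbb F_2$-linear map $\pi$ from $\mathbb F$ onto a space with $r$ elements, which we number $1,\dots,r$. For $e\in\Phi$ and $\omega\in\mathbb F$ define

$$\nu_{e,\omega}(i)=\sum_{\alpha:\ \pi(\omega\alpha)=i}\lambda_{e,\alpha},\qquad i=1,\dots,r.$$

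A satisfying assignment makes each $\nu_{e,\omega}$ a standard basis vector. When the value is small, these vectors are instead nearly flat on average.

**Lemma 5.4.** Suppose that $\Phi$ has value at most $\eta<1$ and that $\boldsymbol z$ violates each row of (6) by at most $\eta/(3D)$. Then the average of $\sum_i|\nu_{e,\omega}(i)-1/r|$ over $(e,\omega)$ is at most $\eta+\sqrt{7r\eta}$.

The proof is in the Appendix. We can now state the main result.

**Theorem 5.5.** Fix $\epsilon>0$ and a rational $L>0$. Given an integer $K\ge1/\epsilon$ and a single training example with a unary base energy, it is NP-hard to distinguish the following cases.

(i) Some envelope in $\mathcal G_L$ with at most $\epsilon K$ pieces has zero loss.

(ii) Every $K$-piece envelope has loss at least $(1-\epsilon)\frac2{27}Lm/K^2$.

*Proof:* We may assume that $1/\epsilon$ is an integer and is at least 20. It suffices to prove the theorem for $L=1+\epsilon$, with $1-12\epsilon$ in place of $1-\epsilon$ in (ii).

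*Parameters.* Fix a power of two $r\ge3/\epsilon$ and let $\eta=\epsilon^2/(7r)$, so that the bound in Lemma 5.4 is at most $2\epsilon$. Then $\Sigma$ and $\mathbb F$ can be taken of constant size. Given $\Phi$, put

$$\delta=\epsilon/D,\qquad\gamma=\delta^2/(4p).$$

Let $B$ be the least multiple of $3|\Phi||\mathbb F|$ that is at least $3D/(\gamma\eta)$. It is polynomially bounded, and $B\ge2/\delta^2\ge D/\epsilon$. Set

$$N=Br,\qquad K=2N/3,\qquad h=(1-\epsilon)/N.$$

Label the *blocks* $b=1,\dots,B$ by pairs $(e,\omega)$, using each pair equally often. Write $\nu_b$ for the corresponding vector $\nu_{e,\omega}$.

*Construction.* Divide $[0,\epsilon]$ into $D$ intervals of length $\delta$, with unknown slopes $s_1,\dots,s_D$. These encode $\boldsymbol z$ through

$$z_j=s_j/\delta-(D-j).$$

Divide $[\epsilon,1]$ into $N$ intervals of length $h$, with unknown slopes $s_{b,i}$, $1\le i\le r$, in lexicographic order. Their *targets* are

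$$u_{b,i}=-\frac1B\Big(b-1+\sum_{i'<i}\nu_b(i')\Big),$$

which are affine functions of $\boldsymbol z$. Our system consists of the rows of (6), each multiplied by $\gamma$, together with the equations

$$\frac h2\,(s_{b,i}-u_{b,i})=0 .$$

All coefficients of the slopes are non-negative. Within either type of row, the coefficients of $s_{b,i}$ sum to $h/2$, and those of $s_j$ sum to at most

$$\frac{p\gamma}\delta+\frac{Nh}{2B\delta}\le\frac\delta4+\frac\delta4 .$$

The system is therefore admissible. Lemma 5.1 gives an example with $m=N+D\le(1+\epsilon)N$ cliques.

*Satisfiable case.* Take a solution $\boldsymbol z\in\{0,1\}^D$ of (6), and set $s_j=\delta(D-j+z_j)$ and $s_{b,i}=u_{b,i}$. The $s_j$ are non-increasing and lie in $[0,\epsilon]$. The $s_{b,i}$ are non-increasing and lie in $\{0,-1/B,\dots,-1\}$. These slopes define an envelope of drop at most $1+\epsilon$, whose number of pieces is at most

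$$D+B+1\le2B=3K/r\le\epsilon K.$$

By Lemma 5.1(b) its loss is zero.

*Value at most $\eta$.* Let $f$ be any $K$-piece envelope, and let $\boldsymbol s$ be its right derivatives at the midpoints of the intervals. We claim that

$$\mathrm{viol}(\boldsymbol s)\ge\frac{1-10\epsilon}{6N}. \tag{7}$$

We may assume that $\mathrm{viol}(\boldsymbol s)\le1/N$. Then $\boldsymbol z$ violates each row of (6) by at most $1/(\gamma N)\le\eta/(3D)$, and Lemma 5.4 gives

$$\sum_{b,i}|\nu_b(i)-1/r|\le2\epsilon B. \tag{8}$$

Let $G$ be the set of pairs $(b,i)$ with $i<r$ and $s_{b,i}=s_{b,i+1}$. The slope of $f$ changes fewer than $K$ times, so

$$|G|\ge N-B-K\ge(1/3-\epsilon)N.$$

Split each block into maximal runs of equal slopes. For a run from $i_1$ to $i_2>i_1$,

$$|s_{b,i_1}-u_{b,i_1}|+|s_{b,i_2}-u_{b,i_2}|\ge u_{b,i_1}-u_{b,i_2}=\frac1B\sum_{i_1\le i<i_2}\nu_b(i).$$

Summing over the runs and using (8), we obtain

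$$\mathrm{viol}(\boldsymbol s)\ge\frac h{2B}\sum_{(b,i)\in G}\nu_b(i)\ge\frac h{2B}\Big(\frac{|G|}r-2\epsilon B\Big)\ge\frac h2\Big(\frac13-3\epsilon\Big).$$

This implies (7). On the other hand,

$$\frac2{27}\cdot\frac{Lm}{K^2}\le\frac{(1+\epsilon)^2}{6N}.$$

Since $(1-10\epsilon)/(1+\epsilon)^2\ge1-12\epsilon$, Lemma 5.1(a) gives (ii). □

The loss of an envelope can be evaluated in polynomial time, so taking $\epsilon$ small yields the threshold.

**Corollary 5.6.** Given a training set, $L$, and $K\ge2$, consider finding a $K$-piece envelope whose loss exceeds that of the best $K$-piece envelope in $\mathcal G_L$ by at most $c_0Lm/(K-1)^2$. This takes polynomial time for $c_0=\frac2{27}$ and is NP-hard for every constant $0\le c_0<\frac2{27}$.

### 5.4 Alternative Formulations

The lower bounds persist under each of the following changes to the model.

*Disjoint, unweighted cliques.* All clique weights above are multiples of $1/Z$ for a polynomially bounded integer $Z$. Replace each clique $c$ by $Z$ new variables of weight $1/Z$, and tie $Zw_i^c$ of them to $y_i$ by Potts terms of weight two. Let the term $\Delta$ in $E^0$ range over all variables. Labelings that respect the ties keep their value in (5), and for a 2-Lipschitz potential breaking a tie never helps. So the bounds hold for disjoint cliques with uniform weights once pairwise terms are allowed.

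*A learned unary weight.* Suppose that the unary terms are multiplied by a learned weight $\theta$. Scale the instance, and with it $L$, so that $U$ varies by at most $1/7$ on each example. To an example with $n$ variables add $6n$ variables that have ground truth zero and belong to no clique. Give $4n$ of them the unary term $y/(7n)$ and the rest $-y/(7n)$. They contribute

$$\tfrac47\max\{1-\theta,0\}+\tfrac27\max\{1+\theta,0\}\ge\tfrac47+\tfrac27|\theta-1|$$

to the slack. Let the term $\Delta$ in $E^0$ be the original variables' share of the new Hamming loss, which is at most $1/7$. The contribution of those variables then differs from (5) by at most $\frac27|\theta-1|$. The new slack is thus at least the old slack plus $\frac47$, with equality at $\theta=1$. For this instance-dependent $L$, all our bounds on the excess loss carry over.

*Quadratic regularization.* Minimizing the latent-variable SVM objective $\frac12\sum_{k\le K}(a_k^2+b_k^2)+C\,R(\min_k\ell_k)$ is NP-hard when $C$ and $K$ are inputs. In the satisfiable case of the proof of Theorem 5.5, normalize the envelope to vanish at zero and repeat lines as needed. Then $|a_k|\le1$ and $|b_k|\le2$, so the optimum is at most $3K$. In the other case it is at least $C/(12N)$ by (7). Any $C>36NK$ separates the two.

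## 6 Discussion

Measured by worst-case training loss, Gould's equally spaced grid is asymptotically the best fixed linear parameterization. Free break-points improve its rate from $1/K$ to $1/K^2$. Unless P = NP, the best leading constant available in polynomial time is $\frac2{27}$.

The difficulty of the latent-variable problem lies at intermediate values of $K$. When $K$ is at least the number of distinct ground-truth clique weights, Theorem 4.2 solves the problem exactly. When $K$ is constant, so does trying $\mathrm{LP}(\kappa)$ for the at most $(M+1)^{K-1}$ assignments that are monotone in the sorted order of the cliques.

Our results concern training loss and make no claim about test accuracy. The running times rely on the ellipsoid method, and we have not evaluated the algorithms experimentally. Proposition 4.3 is the natural candidate for practice, since it needs only $2K$ envelope parameters and the graph construction of [1].

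The hardness proof also needs either overlapping cliques or pairwise terms. We do not know whether the best $K$-piece envelope can be found efficiently for disjoint cliques with unary terms alone.

## Appendix

Here we prove Lemma 5.4. Let $\zeta=\eta/(3D)$.

We first turn each vector $\lambda_e$ and $\mu_v$ into a probability distribution. Setting its negative entries to zero moves it by at most $D\zeta$ in $\ell_1$. Its sum is then within $(D+1)\zeta<1$ of one, so normalizing moves it by at most a further $(D+1)\zeta$. The resulting distributions $\hat\lambda_e$ and $\hat\mu_v$ are within $3D\zeta=\eta$ of the original vectors in $\ell_1$.

For $v\in e$ and an allowed pair $\alpha$, the last family of rows in (6) gives

$$\hat\mu_{v,\alpha_v}\ge1-\sum_{\alpha':\,\alpha'_v\ne\alpha_v}\hat\lambda_{e,\alpha'}-3\eta\ge\hat\lambda_{e,\alpha}-3\eta .$$

Assign every variable $v$ a letter drawn independently from $\hat\mu_v$. Constraint $e$ is satisfied with probability at least

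$$\sum_\alpha\max\{\hat\lambda_{e,\alpha}-3\eta,0\}^2\ge\sum_\alpha\big(\hat\lambda_{e,\alpha}^2-6\eta\hat\lambda_{e,\alpha}\big)=\|\hat\lambda_e\|_2^2-6\eta .$$

Since $\Phi$ has value at most $\eta$, the average of $\|\hat\lambda_e\|_2^2$ over $e$ is at most $7\eta$.

Define $\hat\nu_{e,\omega}$ from $\hat\lambda_e$ in the same way as $\nu_{e,\omega}$ from $\lambda_e$. For $\alpha\ne\alpha'$ and uniform $\omega$, the element $\omega(\alpha-\alpha')$ is uniform in $\mathbb F$. Hence $\pi(\omega\alpha)=\pi(\omega\alpha')$ with probability $1/r$. As in the leftover hash lemma [16], it follows that

$$\mathbb E_\omega\sum_i\Big(\hat\nu_{e,\omega}(i)-\frac1r\Big)^2=\|\hat\lambda_e\|_2^2+\frac{1-\|\hat\lambda_e\|_2^2}r-\frac1r\le\|\hat\lambda_e\|_2^2 .$$

By the Cauchy–Schwarz inequality, the average of $\sum_i|\hat\nu_{e,\omega}(i)-1/r|$ over $(e,\omega)$ is at most $\sqrt{7r\eta}$. Finally, $\|\nu_{e,\omega}-\hat\nu_{e,\omega}\|_1\le\|\lambda_e-\hat\lambda_e\|_1\le\eta$, and the lemma follows from the triangle inequality. □
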